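# Lower bounds for lifting shrinkage with approximate coefficient variances

Claude

*Autonomous unpublished manuscript*

**Summary.** Lifting one coefficient at a time gives wavelet-like transforms for scattered data and graphs, with a fast recursion that approximates the coefficient variances by ignoring correlations. We show that the recursion errs in both directions. For uniformly distributed sites and known Gaussian noise level, the empirical Bayes estimator based on it is inconsistent for every continuous regression function. This holds for natural neighbour lifting in the square and for inverse distance lifting on the minimal spanning tree in any dimension. For these schemes on the square and the line respectively, every space filling design and every update give approximate variances of at least $(r/n)^{\gamma}n^{-o(1)}$ when $r$ of $n$ sites remain. Here $\gamma<1$ in the square and $\gamma=4/5$ on the line. Thresholds that dominate both the approximate standard deviation and the true noise therefore lose a power of $n$. On the line, with the standard update and a fixed number of unthresholded coefficients, their maximum risk over Lipschitz functions is at least $n^{-4/7-o(1)}$, against the optimal $n^{-2/3}$. We also construct trees on which a variance is understated by a factor of order at least $n^{1/3}$.

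*Keywords*: Empirical Bayes; Irregular data; Lifting; Lower bounds; Wavelet shrinkage

## 1. Introduction

### 1.1. Background

Jansen *et al.* (2009) build multiscale transforms by removing one site at a time. The value at that site is predicted from its neighbours, the residual becomes a wavelet coefficient and the neighbours are updated. The construction underlies adaptive lifting (Nunes *et al.*, 2006) and methods for data on network edges (Cao *et al.*, 2024).

These transforms are not orthogonal, so each coefficient must be standardized before shrinkage. Carrying the whole covariance matrix through the transform takes at least quadratic time. Section 2.5 of Jansen *et al.* (2009) instead discards the correlations after every step, and reports little loss of accuracy in experiments. We call the resulting quantities *nominal variances* and ask how well a method based on them can perform.

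### 1.2. Main contributions

We prove the following, for the schemes defined in Section 2.

(a) On uniformly random designs, empirical Bayes shrinkage with nominal variances is inconsistent for every continuous function (theorem 1).

(b) On every space filling design on the line or in the square, the nominal variances decay too slowly with scale, by a power. No choice of update avoids this (theorem 2).

(c) With a fixed number of unthresholded coefficients, raising the thresholds until they dominate the true noise leaves a polynomial loss (theorem 3). This holds for Lipschitz functions on the line with the standard update, and for sparse signals in the square with any update.

(d) On certain weighted trees, a true variance exceeds its nominal value by a power of $n$ (proposition 1).

The reason for (b) is simple. A removed site passes a fraction $a_j$ of its integral to neighbour $j$, where $a_j$ is the prediction weight. It can pass on at most a fraction $a_j^2$ of its nominal precision.

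### 1.3. Related work

For the regular wavelet transform with banded input covariance, Kovac and Silverman (2000) find the exact variances in linear time. Vanraes *et al.* (2002), Simoens and Vandewalle (2003) and Jansen (2016) study the stability of lifting on irregular grids and the growth of the *true* variances. Our concern is different: theorem 2 applies even to orthogonal wavelets.

The optimality theory of Johnstone and Silverman (2004, 2005) assumes correctly standardized coefficients. Han and Zhang (2026) treat empirical Bayes estimation under correlation through the true marginal distributions. We know of no earlier asymptotic analysis of the nominal variances or of estimators that use them.

### 1.4. An example

Place sites at the integers and break ties so that sites $\ldots,1,4,7,\ldots$ are removed first. For unit noise, the formulae of Section 2 give each survivor variance $5/6$, and give sites 3 and 5 covariance $-1/6$. If site 5 is removed next, it is predicted from sites 3 and 6 with weights $1/3$ and $2/3$. Its coefficient has nominal variance $35/27$ and true variance $38/27$. The error looks harmless, but it inflates the far tail of the standardized coefficient by an unbounded factor. Marginal maximum likelihood reads that tail as signal.

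### 1.5. Structure of the paper

Section 2 fixes the notation. Sections 3–6 prove results (a)–(d) in turn, and Section 7 discusses their scope and a remedy.

## 2. Lifting and shrinkage

### 2.1. The transform

We observe $x_k=f(\mathbf t_k)+\varepsilon_k$ at $n$ distinct sites. The errors are independent $N(0,\sigma^2)$, with $\sigma>0$ fixed and known. The letters $c$ and $C$ denote positive constants that may change from line to line.

Stages are numbered downwards from $n$. At stage $r$ there is a set $\mathcal S_r$ of $r$ sites, with scaling coefficients $c_{rk}$ and positive integrals $I_{rk}$ summing to 1. Initially $c_{nk}=x_k$. A site $i$ with the smallest integral is removed, ties being broken without reference to the data. Its integral $\alpha_r=I_{ri}$ is the *scale*. Given neighbours $J_r$, prediction weights $a_j\geqslant0$ summing to 1 and update weights $b_j$, set

$$d_r=c_{ri}-\sum_{j\in J_r}a_jc_{rj},\qquad c_{r-1,j}=c_{rj}+b_jd_r,\qquad I_{r-1,j}=I_{rj}+a_j\alpha_r. \tag{1}$$

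Other sites are unchanged. Thus $\alpha_r\leqslant1/r$, and the scales never decrease as sites are removed. We stop when a fixed number $l\geqslant1$ of sites remain.

The standard choice is the *minimum norm update*

$$b_j=\alpha_rI_{r-1,j}\Big/\sum_{k\in J_r}I_{r-1,k}^2. \tag{2}$$

It satisfies $0\leqslant b_j\leqslant\frac12$ (Jansen *et al.* (2009), lemma 1). Like every update with $\sum_jb_jI_{r-1,j}=\alpha_r$, it preserves the mean $\sum_kI_{rk}c_{rk}$. By an *arbitrary update* we mean any real $b_j$ not depending on the data. We then allow every remaining site to be updated, putting $a_j=0$ outside $J_r$. The update has no effect on the order of removal.

The scaling functions and wavelets are given by $\phi_{nk}(\mathbf t_j)=\delta_{jk}$ and

$$\phi_{r-1,j}=\phi_{rj}+a_j\phi_{ri},\qquad \psi_r=\phi_{ri}-\sum_jb_j\phi_{r-1,j}. \tag{3}$$

Let $\mathcal V_r$ be the span of the $\phi_{rk}$, and let $d_r(g)$ be the coefficient computed from the values of a function $g$. We measure loss by $\|g\|^2=\sum_kI_{nk}\,g(\mathbf t_k)^2$.

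We consider two of the schemes of Jansen *et al.* (2009).

(a) *Natural neighbour lifting* in $[0,1]^2$. The integrals are the areas of the current Voronoi cells within the square, and neighbours have adjacent cells. The weight $a_j$ is the fraction of the removed cell that passes to site $j$. We identify $\phi_{nk}$ with the indicator of the initial cell.

(b) *Tree lifting.* The initial integral of a site is proportional to the total length of its edges. Prediction uses the immediate neighbours, with $a_j$ inversely proportional to distance. After the removal these neighbours are joined by their own minimal spanning tree (MST). For sites in $[0,1]^D$ we start from the Euclidean MST.

*Lifting on the line* means scheme (b) with $0=t_1<\dots<t_n=1$. An interior site is then predicted by linear interpolation and an end site by its only neighbour. By equation (1), the integrals are the lengths of the Voronoi cells in $[0,1]$.

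### 2.2. Nominal variances

The recursion starts from $V_{nk}=\sigma^2$ and sets

$$s_r^2=V_{ri}+\sum_ja_j^2V_{rj},\qquad V_{r-1,j}=(1-2a_jb_j)V_{rj}+b_j^2s_r^2. \tag{4}$$

These would be the variances of $d_r$ and $c_{r-1,j}$ if the $c_{rk}$ were uncorrelated. We write $\omega_r^2$ for the true variance of $d_r$, given the sites.

### 2.3. Bayesian shrinkage

Put $z_r=d_r/s_r$. In Section 6 of Jansen *et al.* (2009), $z_r$ is treated as $N(\theta_r,1)$. With probability $\pi_r$ the mean $\theta_r$ has the quasi-Cauchy distribution, and otherwise it is 0. If $\varphi$ is the standard normal density, the marginal density of $z_r$ is $\varphi(z)\{1+\pi_r\beta(z)\}$, where

$$\beta(z)=z^{-2}\{\exp(z^2/2)-1\}-1\geqslant-\tfrac12 .$$

The estimate $\hat\pi$ maximizes $\sum_r\log\{1+\pi_r\beta(z_r)\}$ subject to $\pi_{\rm lo}\leqslant\pi_r\leqslant1$, where $\pi_{\rm lo}=O(n^{-1}\log n)$, and to one of two constraints.

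(a) *Parametric dependence*: $\pi_r=\operatorname{median}(\pi_{\rm lo},\zeta\alpha_r^\lambda,1)$ for a fixed $\lambda\in[0,1]$. There is either one parameter $\zeta$ or one for each artificial level, the levels being any partition of the coefficients. Taking $\lambda=0$ gives weights that are constant overall or within levels.

(b) *Monotone dependence*: $\pi_r$ is non-decreasing in $\alpha_r$.

The estimate $\hat d_r$ is $s_r$ times the posterior median of $\theta_r$. Inverting the transform, with the last $l$ scaling coefficients unchanged, gives $\hat f$.

## 3. Fine scales: inconsistency

**Theorem 1.** Let the sites be independent and uniform on $[0,1]^D$. Use natural neighbour lifting with $D=2$, or tree lifting with any $D\geqslant1$, together with update (2) and any of the estimators of Section 2.3. There is a $c>0$ such that, for every continuous $f$ on $[0,1]^D$,

$$P(\|\hat f-f\|^2\geqslant c\sigma^2)\to1 .$$

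### 3.1. Coefficients with understated variance

**Lemma 1.** In the setting of theorem 1 there are constants $\rho>1$ and $0<c_0\leqslant1$ such that, with probability tending to 1, the design has a set $G$ of at least $c_0n$ stages with the following properties.

(a) The $d_r$, $r\in G$, depend on the data in disjoint sets $U_r$ of diameter $O(n^{-1/D})$, each with at most five sites.

(b) For $r\in G$, $s_r^2\geqslant\sigma^2/4$ and $\rho s_r^2\leqslant\omega_r^2\leqslant6\sigma^2$.

(c) For $r\in G$ and $k\in U_r$, both $\alpha_r$ and $I_{nk}$ are at least $c_0/n$.

*Proof.* Take $\sigma=1$, measure length in units of $n^{-1/D}$ and leave the integrals unnormalized for now. Let $\mathbf e_1,\dots,\mathbf e_D$ be the co-ordinate vectors. We describe a pattern in a cube $[-R,R]^D$ that contains no other sites. It has two *inner* sites at $\pm\eta\mathbf e_1$, some *ring* sites at distance $\epsilon$ from the origin, and some *guards*. We first fix a small $\epsilon$ and then a much smaller $\eta$. Every site may be displaced by up to $\eta^2$, and all estimates are uniform over these displacements.

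For natural neighbour lifting, take $R=9/2$. The ring is an equilateral triangle and the guards are the non-zero integer points in the square. The inner cells lie within $2\epsilon$ of the origin and have areas of order $\epsilon^2$. Each ring cell lies in $[-1,1]^2$ and contains a right-angled sector between radii $2\epsilon$ and $1/3$. The cell of any guard adjacent to a ring site contains a disc of radius $1/3$.

For tree lifting, the ring is $\pm\epsilon\mathbf e_1$. The guards are $\pm\mathbf e_1$ and $2\mathbf e_1\pm\mathbf e_k$ for $2\leqslant k\leqslant D$. The origin is interior to their convex hull. For large $R$, therefore, every site outside the cube is closer to some guard than to any inner or ring site. An MST never contains the strictly longest side of a triangle. Hence the only possible edges at inner or ring sites join consecutive members of the six sites along the first axis. Each of these five edges is the shortest at one of its ends, so all belong to the MST. The inner integrals are of order $\epsilon$, the ring integrals are close to 1 and the guards $\pm\mathbf e_1$ have integrals above $\frac12$.

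In both cases an inner site has only inner and ring neighbours, including at least one ring site. Fix $\epsilon$ so small that each ring site, and each guard adjacent to one, has more than twice the combined integral of the inner sites. Integrals never decrease. The coefficient, integral and neighbours of a site change only when one of its neighbours is removed. It follows that, whatever happens elsewhere, the first two of these sites to be removed are the inner sites, say $i$ and then $j$. No other removal affects the inner or ring sites until both have gone.

Let $a$ and $b$ be the weights used to remove $i$, extended by zeros, and let $a'$ be the prediction weights for $j$. As $\eta\to0$ we have $a_j\to1$. This is clear for inverse distances. For natural neighbours, a point of the cell of $i$ can pass to a ring site $k$ only if its distances to $\mathbf t_i$ and $\mathbf t_k$ differ by at most $|\mathbf t_i-\mathbf t_j|$. Such points occupy an area tending to 0.

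Also, $a'$ tends to equal weights on the ring. By equation (2), $\sum_ka_k'b_k$ is then bounded below by a positive constant depending on $\epsilon$. Writing $I'$ for the integrals after the removal of $i$, and $k$ for a ring neighbour of $i$, we have

$$b_j\leqslant I_iI_j'/(I_j'^2+I_k'^2)\leqslant I_i/(2I_k')\leqslant\tfrac14 .$$

After the removal of $i$, the nominal variances at $j$ and on the ring are exact. For distinct $k$ and $k'$ among these sites,

$$\operatorname{cov}(c_k,c_{k'})=\Big(1+\sum_u a_u^2\Big)b_kb_{k'}-a_kb_{k'}-a_{k'}b_k .$$

Up to terms that vanish with $\eta$, this is $-(1-2b_j)b_k$ when $k'=j$, and is non-negative when both sites are on the ring. At the stage $r$ when $j$ is removed, therefore,

$$\omega_r^2-s_r^2\geqslant2(1-2b_j)\sum_ka_k'b_k-o(1)\geqslant c>0$$

for small $\eta$. The variances at these sites are at most $\frac32$, and that at $j$ is at least $\frac12$. So $\frac12\leqslant s_r^2\leqslant3$ and $\omega_r^2\leqslant6$. This gives (a) and (b), with $U_r$ the inner and ring sites.

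In our units the total area is $n$, and the length of the MST is $O(n)$ (Few, 1955). Normalizing gives (c).

Finally, the domain contains order $n$ disjoint cubes of side $2R$. By the Poisson limit for multinomial counts, the probability that a given cube holds a translate of the pattern tends to a positive constant. The joint probability for two cubes tends to its square. Chebyshev's inequality completes the proof. ∎

### 3.2. Proof of theorem 1

Condition on a design as in lemma 1. Fix $1<\kappa<\rho$. Let $p$ be a small constant, to be chosen, and put $T=\{2\kappa\log(1/p)\}^{1/2}$ and $G'=\{r\in G:|z_r|\geqslant T\}$.

The $z_r$, $r\in G$, are independent normal variables with variances at least $\rho$. Whatever their means, $P(|z_r|\geqslant T)\geqslant2\tilde\Phi(T/\surd\rho)$, where $\tilde\Phi$ is the standard normal upper tail. So, with probability tending to 1,

$$|G'|\geqslant c_0n\,\tilde\Phi(T/\surd\rho),\qquad\text{where }\tilde\Phi(T/\surd\rho)=p^{\kappa/\rho+o(1)}\text{ as }p\to0. \tag{5}$$

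For small $p$ we also have $\beta(z_r)\geqslant1/p$ on $G'$, because $\kappa>1$.

For large $n$, each constraint set contains a vector $\pi^0$ with

$$\pi_r^0\geqslant p\ \text{ on }G,\qquad \sum_r\pi_r^0\leqslant Cnp\log(1/p).$$

Under monotone dependence take $\pi^0_r=p$. Under parametric dependence take $\zeta=p(n/c_0)^\lambda$ in every level. Then $\alpha_r\leqslant1/r$ gives $\pi_r^0\leqslant\pi_{\rm lo}+\min\{1,pn/(c_0r)\}$, which has the required sum.

Each constraint set is closed under co-ordinatewise maxima. Replacing $\hat\pi$ by $\max(\hat\pi,\pi^0)$ therefore cannot increase the log-likelihood. The derivative of $\log(1+\pi\beta)$ in $\pi$ is at least $-1$, so term $r$ falls by at most $\pi_r^0$. If $r\in G'$ and $\hat\pi_r<p/2$, it rises by at least $\log(4/3)$. Hence

$$|\{r\in G':\hat\pi_r<p/2\}|\leqslant Cnp\log(1/p).$$

Since $\kappa/\rho<1$, this is less than half of bound (5) when $p$ is small. Thus at least $cn$ stages in $G$ have both $|z_r|\geqslant T$ and $\hat\pi_r\geqslant p/2$.

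Take such a stage, with $z=z_r>0$ by symmetry. The posterior probability that $\theta_r<1$ is at most

$$\frac{\varphi(z-1)}{\hat\pi_r\,\varphi(z)\{1+\beta(z)\}}\leqslant Cp^{-1}z^2e^{-(z-1)^2/2}\leqslant CT^2e^Tp^{\kappa-1}.$$

This is below $\frac12$ for small $p$, and then $|\hat d_r|\geqslant s_r\geqslant\sigma/2$.

For $r\in G$, the functional $d_r$ annihilates constants and has Euclidean norm $\omega_r/\sigma\leqslant\surd6$. Uniform continuity gives $\max_{r\in G}|d_r(f)|\to0$. At each of the stages just found, therefore, $|d_r(\hat f-f)|\geqslant\sigma/4$ for large $n$, and so

$$\sum_{k\in U_r}\{\hat f(\mathbf t_k)-f(\mathbf t_k)\}^2\geqslant\sigma^2/96 .$$

The sets $U_r$ are disjoint, and lemma 1(c) completes the proof. ∎

*Remark 1.* The last inequality gives the same conclusion for the unweighted mean-squared error. No stability property of the transform has been used.

## 4. Coarse scales: a bound for every update

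In this section and the next we use lifting on the line ($D=1$) or natural neighbour lifting ($D=2$). Let $h_r$ be the largest distance from a point of $[0,1]^D$ to its nearest site at stage $r$, and put $h=h_n$. Let $m$ be the largest number of original sites in a closed ball of radius $h$.

**Definition 1.** A sequence of designs is *space filling* if $h^D=n^{-1+o(1)}$ and $m=n^{o(1)}$.

Regular and jittered grids are space filling. So, almost surely, are uniform random designs (rescaled to span $[0,1]$ when $D=1$), for which $nh^D$ and $m$ are $O(\log n)$.

**Theorem 2.** There are absolute constants $c>0$ and $\gamma_2\in(0,1)$ such that the following holds with $\gamma_1=4/5$. For every design, an arbitrary update, every stage $r$ and every $k\in\mathcal S_r$,

$$V_{rk}\geqslant c\,\sigma^2m^{-1}\min(1,rh^D)^{\gamma_D}.$$

The same bound holds for $s_r^2$.

**Corollary 1.** Suppose that the designs are space filling, the update preserves the mean and $l=1$. Then the nominal variance of the last scaling coefficient exceeds its true variance by a factor of at least $n^{1-\gamma_D-o(1)}$.

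*Proof.* That coefficient is $\sum_kI_{nk}x_k$. Its variance is at most $\sigma^2\max_kI_{nk}\leqslant\sigma^2(2h)^D$. ∎

### 4.1. Transport of precision

Define $q_{nk}=1$ and $q_{r-1,j}=q_{rj}+a_j^2q_{ri}$. These numbers do not depend on the update.

**Lemma 2.** For an arbitrary update, $V_{rk}\geqslant\sigma^2/q_{rk}$.

*Proof.* By equation (4), $V_{r-1,j}\geqslant(1-a_jb_j)^2V_{rj}+b_j^2V_{ri}$. Apply the Cauchy–Schwarz inequality to $1=(1-a_jb_j)+b_ja_j$ to obtain

$$1/V_{r-1,j}\leqslant1/V_{rj}+a_j^2/V_{ri}.$$

The result follows by induction. ∎

Since $s_r^2\geqslant V_{ri}$, theorem 2 will follow from

$$q_{rk}\leqslant Cm\max\{1,1/(rh^D)\}^{\gamma_D}. \tag{6}$$

### 4.2. The line

A *gap* is an interval between consecutive current sites. Removing an interior site at stage $r$ merges two gaps into one of length $2\alpha_r$.

**Lemma 3.** At stage $r$ every gap has length at most $2\max(h,\alpha_r)$, and the end sites are within $2\alpha_r$ of 0 and 1 respectively. If $r\geqslant8$ and $\alpha_r\geqslant2h$, every gap has length at least $\alpha_r/2$.

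*Proof.* Original gaps have length at most $2h$, and scales never decrease. This gives the upper bound on the gaps. A left end site $u$ with neighbour $u'$ has integral $(u+u')/2\geqslant u'/2$, which gives the assertion about end sites.

For the lower bound, take a gap of length $g$. It has at least three gaps on one side, say the right, and has had throughout its life. When it first appeared, all gaps had length at most $\max(2h,g)$.

Let $g_1,g_2,g_3$ be the lengths of the next three gaps to its right at some time in its life. The first can change only by merging with the second. By minimality of the removed integral, this requires $g_2\leqslant g$ and $g_3\geqslant g_1$. If $g_1>g$ just before such a merger, the second gap is longer than $g$ from then on, so there is no further merger.

Hence $g_1\leqslant\max(2h+g,3g)$ at all times, and

$$2\alpha_r\leqslant g+g_1\leqslant\max(2h+2g,4g).$$

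With $\alpha_r\geqslant2h$ this gives $g\geqslant\alpha_r/2$. ∎

*Proof of inequality (6) for $D=1$.* The sum $\sum_kq_{rk}$ never increases as sites are removed, so we may assume $r\geqslant8$.

Give each original gap two credits $Q^-=Q^+=\frac12$, for its left and right end points. Suppose that gaps of lengths $yg$ and $(1-y)g$, in that order, merge. Denoting their credits by $Q_1^\pm$ and $Q_2^\pm$, set

$$Q^-=Q_1^-+(1-y)^2(Q_1^++Q_2^-),\qquad Q^+=Q_2^++y^2(Q_1^++Q_2^-).$$

By induction, $q$ at an interior site is the sum of its two credits. Also, $Q^-+Q^+$ is at most the number of original gaps that the gap contains. This number is at most $2m$ when $g\leqslant4h$.

We claim that $Q^\pm\leqslant2m\max(1,g/h)^{4/5}$. If $g>4h$, the gap arose from a merger at scale $g/2>2h$. By lemma 3, $\frac14\leqslant y\leqslant\frac34$, so both parts are longer than $h$. By induction and symmetry it suffices to check that

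$$y^{4/5}+(1-y)^2\{y^{4/5}+(1-y)^{4/5}\}\leqslant1\qquad(\tfrac14\leqslant y\leqslant\tfrac34).$$

The term in braces is at most $2^{1/5}<1.15$. The function $y^{4/5}+1.15(1-y)^2$ is convex on this interval, with end values below $0.98$ and $0.87$. This proves the claim. Lemma 3 and $\alpha_r\leqslant1/r$ now give inequality (6) at interior sites.

At the left end site, $q$ is the sum of $\frac12$, the credit from its own gap and both credits of every gap lost at that end. Let $0=u_0<u_1<\cdots$ be the successive positions of the end site. The lost gaps with $u_k\leqslant4h$ contribute at most $2m$ in total.

If $u_k>4h$, the gap $[u_{k-1},u_k]$ was lost at a scale of at least $u_k/2$. Lemma 3 then gives $u_{k-1}\leqslant3u_k/4$. These gaps contribute at most $4m(u_k/h)^{4/5}$ each, and the last $u_k$ is at most $2/r$. Summing the geometric series gives inequality (6). The right end is symmetric. ∎

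### 4.3. The plane

We first check that removing the smallest cell does not open large holes.

**Lemma 4.** For an absolute constant $C$, $h_r^2\leqslant h^2+C\alpha_r$.

*Proof.* Suppose that site $i$ is removed at scale $\alpha$, and let $\mathbf x$ be in its cell. Let $v=|\mathbf x-\mathbf t_i|$, and let $v'$ be the distance from $\mathbf x$ to the nearest other site. By the triangle inequality, the cell contains every $\mathbf y$ in the square with

$$|\mathbf y-\mathbf x|+|\mathbf y-\mathbf t_i|\leqslant v'.$$

This ellipse contains a concentric disc of radius $e=\frac12(v'^2-v^2)^{1/2}$. Shrinking the unit square about the centre of the disc shows that the cell contains a square of side $e/\surd2$. So $e^2\leqslant2\alpha$.

Some point of that small square is at least $e/(2\surd2)$ from a line through $\mathbf x$ and $\mathbf t_i$. Convexity of the cell gives $ve\leqslant4\surd2\,\alpha$. Since $v'\leqslant v+2e$, we have $v'e\leqslant10\alpha$, and hence

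$$v'^4-v^4\leqslant8v'^2e^2\leqslant800\alpha^2. \tag{7}$$

Now consider consecutive removals with scales in $[A,2A)$. Let $H_0$ and $H$ be the values of $h_r$ before and after them, and let $\mathbf x$ attain $H$. Any site whose removal changes the distance from $\mathbf x$ to the nearest site is within $H$ of $\mathbf x$. At the start, the cells of these sites have area at least $A$ and lie within $2H$ of $\mathbf x$. There are therefore at most $16H^2/A$ of them.

Inequality (7) gives $H^4\leqslant H_0^4+CAH^2$, so $H^2\leqslant H_0^2+CA$. Sum over the powers of 2 with $A\leqslant\alpha_r$. ∎

A *route* starts at a site at some stage. It stays there until that site is removed, then moves to a neighbour $j$ with $a_j>0$, and so on. Its weight $w$ is the product of the prediction weights used. The weights of the routes from a given start to a given later stage sum to 1. For $u\geqslant r$,

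$$I_{rj}=\sum_{k\in\mathcal S_u}I_{uk}\sum_{k\to j}w,\qquad q_{rj}=\sum_{k\in\mathcal S_u}q_{uk}\sum_{k\to j}w^2, \tag{8}$$

where the inner sums are over routes from $k$ at stage $u$ to $j$ at stage $r$.

**Lemma 5.** Let $H\geqslant h_r$. Consider a route from $k$ to $j\in\mathcal S_r$, and put $\Delta=|\mathbf t_j-\mathbf t_k|_\infty$. Then

$$w\leqslant\exp\{3/2-\Delta/(4H)\}.$$

If $\mathbf t_k$ is more than $4H$ from the boundary, then also $w\leqslant\exp\{-\min(H,\Delta)/(4H)\}$.

*Proof.* Write $y_k$ for the first co-ordinate of $\mathbf t_k$, and consider the removal of a site $i$ on the route. Suppose that its cell misses the vertical sides of the square. The Lipschitz function

$$\Big(\min_{u\neq i}|\mathbf x-\mathbf t_u|^2-|\mathbf x-\mathbf t_i|^2\Big)_+$$

vanishes outside the cell. It has gradient $2(\mathbf t_i-\mathbf t_u)$ on the part that passes to site $u$. Integrating its first partial derivative over the square gives

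$$\sum_ua_uy_u=y_i, \tag{9}$$

which is one co-ordinate of the identity of Sibson (1980).

Every neighbour with positive weight is within $2H$ of $\mathbf t_i$. If $H<y_i<1-H$, equation (9) applies. A move from $i$ to $i'$ then satisfies

$$|y_{i'}-y_i|=\Big|\sum_{u\neq i'}a_u(y_{i'}-y_u)\Big|\leqslant4H(1-a_{i'})\leqslant4H\log(1/a_{i'}).$$

Let $\chi(y)$ be the point of $[3H,1-3H]$ nearest to $y$, with $\chi\equiv\frac12$ if $6H\geqslant1$. If $y_i$ is within $H$ of 0 or 1, then $\chi(y_{i'})=\chi(y_i)$. Summing over the moves therefore gives

$$|\chi(y_j)-\chi(y_k)|\leqslant4H\log(1/w),$$

and likewise for the second co-ordinate. The first assertion follows from $|\chi(y)-y|\leqslant3H$. For the second, $4H<y_k<1-4H$ implies $|\chi(y_j)-\chi(y_k)|\geqslant\min(H,|y_j-y_k|)$. ∎

*Proof of inequality (6) for $D=2$.* A square of side $h$ holds at most $m$ original sites. Equation (8) with $u=n$, together with lemmas 4 and 5, gives the crude bound

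$$q_{rj}\leqslant\sum_{k=1}^n\exp\Big(\frac32-\frac{|\mathbf t_j-\mathbf t_k|_\infty}{4h_r}\Big)\leqslant Cm\frac{h_r^2}{h^2}\leqslant Cm\max\Big(1,\frac1{rh^2}\Big). \tag{10}$$

This suffices for $r>r_0=1/(8h^2)$.

The cells cover the square, so $4rh_r^2\geqslant1$; in particular $r_0\leqslant n$. With lemma 4, this shows that for $r\leqslant r_0$

$$\alpha_r\geqslant c/r,\qquad h_r\leqslant H_r:=Kr^{-1/2},$$

where $K$ is an absolute constant.

Put $W_r=\max_jq_{rj}/I_{rj}$. We show that, for a sufficiently large absolute integer $L$ and $\theta=\exp\{-1/(4\surd L)\}$,

$$W_r\leqslant\tfrac12(1+\theta)\,W_{L^2r}\qquad\text{whenever }L^2r\leqslant r_0. \tag{11}$$

Fix $j\in\mathcal S_r$, and measure distance in the maximum norm. Call $k\in\mathcal S_{L^2r}$ *exceptional* if it is within $10H_r$ of $j$ and is either

(a) within $4H_{Lr}$ of the boundary, or

(b) within $H_{L^2r}$ of a site in $\mathcal S_{Lr}$.

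Every route to $j$ from a site that is not exceptional has weight at most $\theta$. If the site is more than $10H_r$ from $j$, this follows from the first part of lemma 5. Otherwise, apply the second part to the portion of the route ending at stage $Lr$.

At stage $L^2r$, the cells of sites of type (a) have total area $O(H_rH_{Lr})=O(r^{-1}L^{-1/2})$. For type (b), there are $O(H_r^2/\alpha_{Lr})=O(L)$ sites of $\mathcal S_{Lr}$ within $11H_r$ of $j$. The cells concerned lie in squares of side $4H_{L^2r}$ around these sites, so their total area is $O(r^{-1}L^{-1})$.

For large $L$, the exceptional sites thus contribute at most $\alpha_r/2\leqslant I_{rj}/2$ to the first sum in equation (8), with $u=L^2r$. In the second sum, use $w^2\leqslant w$ for these sites and $w^2\leqslant\theta w$ for the rest. This proves inequality (11).

Define $\gamma_2\in(0,1)$ by $L^{-2(1-\gamma_2)}=(1+\theta)/2$. Given $r\leqslant r_0$, let $r'$ be the largest number of the form $L^{2p}r$, with $p$ an integer, that does not exceed $r_0$. By inequality (10), $W_{r'}\leqslant Cm/h^2$. Iterating inequality (11) gives

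$$W_r\leqslant Cmh^{-2}(rh^2)^{1-\gamma_2}.$$

Since $I_{rj}\leqslant4H_r^2$, inequality (6) follows. This completes the proof of theorem 2. ∎

## 5. The cost of raising the thresholds

An obvious response to theorem 1 is to raise the thresholds wherever the noise has been understated.

**Definition 2.** An estimator is *conservative* if it keeps the last $l$ scaling coefficients and sets $\hat d_r=0$ whenever $|d_r|\leqslant s_r+\omega_r\surd(2\log n)$. Above this level it may depend on the data in any way.

For large $n$, hard or soft thresholding at $2\max(s_r,\omega_r)\surd(\log n)$ is conservative. This rule corrects every understated variance and leaves the others alone.

**Theorem 3.** Let the designs be space filling, let $l$ be fixed and let $\hat f$ be conservative. Let $\mathcal F$ be the class of functions that are bounded by 1 and have Lipschitz constant at most 1.

(a) On the line, with update (2),
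$$\sup_{f\in\mathcal F}E\|\hat f-f\|^2\geqslant n^{-4/7-o(1)}.$$

(b) In the square, with an arbitrary update, there is an $N$ depending only on $l$ such that
$$\sup_{f\in\mathcal V_N}E\|\hat f-f\|^2\geqslant n^{-\gamma_2-o(1)}.$$

(c) In the square, suppose that the maps from the data to the scaling coefficients have maximum norm at most $K_n=n^{o(1)}$ at every stage. Then
$$\sup_{f\in\mathcal F}E\|\hat f-f\|^2\geqslant n^{-\gamma_2/(1+\gamma_2)-o(1)}.$$

On these designs, local averaging has risk at most $n^{-2/(2+D)+o(1)}$ over $\mathcal F$. Parts (a) and (c) therefore show a polynomial loss. The hypothesis in (c) is a weak form of the boundedness assumed in proposition 1 of Jansen *et al.* (2009).

*Proof.* The event $\mathcal E$ that $|d_r(\varepsilon)|\leqslant\omega_r\surd(2\log n)$ for all $r$ has probability tending to 1. Suppose that

$$|d_r(f)|\leqslant s_r\qquad\text{for all }r>l. \tag{12}$$

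On $\mathcal E$ every $\hat d_r$ is then 0, so $\hat f\in\mathcal V_l$. If the last $l$ scaling coefficients of $f$ also vanish, then $f$ and $-f$ give the same estimate on $\mathcal E$. One of them has risk at least $P(\mathcal E)\|f\|^2$.

We construct suitable functions from the bound of theorem 2, which gives $V_{rk},\,s_r^2\geqslant(r/n)^{\gamma_D}n^{-o(1)}$ uniformly.

(a) Put $N=\lfloor n^{2/7}\rfloor$ and consider $N<r\leqslant2N$. By lemma 3, $1\leqslant2(r+1)\max(h,\alpha_r)$. Since $Nh\to0$, it follows that $\alpha_r\geqslant1/(4r)\geqslant2h$ for large $n$. All gaps therefore have lengths between $1/(8r)$ and $2/r$.

By equation (3), $\psi_r$ agrees at the sites with a piecewise linear function that has knots at $\mathcal S_r$ and is constant beyond the end knots. Its value is $1-\sum a_jb_j\geqslant\frac12$ at the removed site, $-b_j$ at the neighbours and 0 at the other knots. It has Lipschitz constant $O(N)$ and support within $O(1/N)$ of the removed site.

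The $N$ removed sites are $c/N$ apart, so we can select $cN$ of these wavelets with disjoint supports. Let $f$ be their sum multiplied by

$$\mu=\min\Big(c/N,\ \min_{N<r\leqslant2N}s_r\Big)\geqslant n^{-2/7-o(1)}.$$

For small $c$, $f$ belongs to $\mathcal F$ and satisfies condition (12), and its last scaling coefficients vanish. Since $Nh\to0$, we have $\|f\|^2\geqslant c\mu^2$.

(b) Fix an $(l+1)$-dimensional space of smooth functions supported in $[\frac14,\frac34]^2$. Choose $g$ in this space, of unit $L_2$-norm and orthogonal to $\mathcal V_l$. The bounds below are uniform over such $g$. Put $g_r=\sum_{k\in\mathcal S_r}g(\mathbf t_k)\phi_{rk}$. By equation (3),

$$g_r-g_{r-1}=\Big\{g(\mathbf t_i)-\sum_ja_jg(\mathbf t_j)\Big\}\phi_{ri}.$$

The term in braces is $O(h_{r-1}^2)$. For a cell that misses the boundary, use equation (9) in both co-ordinates and Taylor's theorem. For any other cell the term is bounded, and is 0 if $h_{r-1}<1/12$. As $\phi_{ri}\geqslant0$ has integral $\alpha_r\leqslant1/r$, lemma 4 gives

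$$\int|g_n-g_N|\leqslant C\sum_{r=N+1}^n(h^2+r^{-1})r^{-1}\leqslant C(h^2\log n+N^{-1}).$$

Also $|g_r|\leqslant\sup|g|$ and $|g-g_n|\leqslant Ch$. For a sufficiently large fixed $N$ and all large $n$, therefore, $g_N$ is within $\frac12$ of $g$ in $L_2$. Its distance from $\mathcal V_l$ is then at least $\frac12$.

Take $f=\mu g_N$. Its coefficients $d_r(f)$ vanish for $r>N$, and $c_{Nk}=\mu g(\mathbf t_k)$. At each later stage a new coefficient has the form $\sum_kw_kc_{rk}$, with at most $N$ terms, and has nominal variance $\sum_kw_k^2V_{rk}$. By the Cauchy–Schwarz inequality, the largest absolute ratio of a coefficient to its nominal standard deviation grows by a factor of at most $\surd N$ per stage.

Condition (12) thus holds with $\mu^2=c\min_kV_{Nk}$, where $c$ depends only on $l$. On $\mathcal E$ the loss is at least $\mu^2/4\geqslant n^{-\gamma_2-o(1)}$.

(c) Put $N=\lfloor n^{\gamma_2/(1+\gamma_2)}\rfloor$. Take pyramids $g_1,\dots,g_{2N}$ of height 1 on disjoint squares with side of order $N^{-1/2}$. Consider the vectors $\xi\in[-1,1]^{2N}$ for which all $N$ scaling coefficients of $\sum\xi_kg_k$ at stage $N$ vanish. They form a non-empty polytope, and any vertex has at least $N$ co-ordinates equal to $\pm1$.

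For such a vertex let $f=\mu\sum\xi_kg_k$. Then $d_r(f)=0$ for $r\leqslant N$, and the last scaling coefficients vanish. For $r>N$ we have $|d_r(f)|\leqslant2K_n\mu$ and $s_r\geqslant N^{-1/2}n^{-o(1)}$. So we can take $\mu=N^{-1/2}n^{-o(1)}$ with $f\in\mathcal F$ and condition (12) satisfied. Since $Nh^2\to0$, we have $\|f\|^2\geqslant c\mu^2$. ∎

*Remark 2.* Part (b) isolates the recursion as the cause of the loss. Choose the update that makes each $\psi_r$ orthogonal to $\mathcal V_{r-1}$ in $\mathbb R^n$. For $f\in\mathcal V_N$, hard thresholding at $\omega_r\surd(2\log n)$ then has total Euclidean risk $O(\log n)$ (Donoho and Johnstone, 1994). As $I_{nk}\leqslant4h^2$, its risk in our norm is at most $n^{-1+o(1)}$. Adding $s_r$ to the same thresholds raises the maximum risk to at least $n^{-\gamma_2-o(1)}$.

## 6. A tree with severely understated variance

When a leaf is removed, update (2) replaces its neighbour's coefficient by the average of the two coefficients, weighted by their integrals. If only leaves are ever removed, the recursion is exact. A single exception can make it wrong by a power of $n$.

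**Proposition 1.** For infinitely many $n$ there is a weighted tree on $n$ nodes for which tree lifting, with path distances, update (2) and $l=1$, gives $\omega_2^2\geqslant cn^{1/3}s_2^2$.

*Proof.* Take $\sigma=1$ and leave the integrals unnormalized. Let $B_0$ be a single node. Form the binomial tree $B_u$ by joining a new root to the roots of copies of $B_0,\dots,B_{u-1}$ with unit edges.

Let $M=2^p$ with $p\geqslant2$. Take $M$ copies of $B_{2p}$ and call their roots *hubs*. Join a node $o$ to hub 1 by an edge of length $M$, and to every other hub by an edge of length $2M$. Finally, join hub 1 to the root $*$ of a copy of $B_{3p-1}$ by an edge of length $2M$. Then $n=1+3M^3/2$.

No node of a binomial tree is removed while it has a child. Suppose that this has held so far. Let the node be the root of a copy of $B_u$, and let $B_k$ be the smallest of its subtrees whose root remains. That child has integral at most $2^{k+1}-1$. The node itself has integral at least

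$$u+1+\sum_{j<k}(2^{j+1}-1)\geqslant2^{k+1}.$$

The binomial trees therefore collapse onto their roots by leaf removals.

The integral of $o$ is $2M^2-M$. This exceeds that of any child of a hub, and is less than that of any collapsed hub or of the collapsed $*$. So $o$ is removed after all the hubs have collapsed, and before any hub or $*$ is removed. Relinking joins the other hubs to hub 1.

These hubs are now leaves, with integrals below those of hub 1 and of the collapsed $*$. They merge into hub 1, whose integral then exceeds the total for the remaining binomial tree. Hence the last coefficient $d_2$ is the difference between the values at $*$ and at hub 1.

The squared degrees in $B_u$ sum to $O(2^u)$. A collapsed hub therefore has nominal variance $O(M^{-2})$, and the collapsed $*$ has nominal variance $O(M^{-3})$. The removal of $o$ uses weights $b_j=O(1/M)$, so the nominal variances of the hubs remain $O(M^{-2})$. The recursion then averages $M$ hubs of comparable integral as if they were independent. This gives $s_2^2=O(M^{-3})$.

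However, the update preserves the mean. The final value at hub 1 is thus the weighted mean of all data outside the binomial tree of $*$. In that mean $x_o$ has weight of order $1/M$, so $\omega_2^2\geqslant cM^{-2}$. ∎

## 7. Conclusions and further questions

For the schemes considered here, discarding correlations affects consistency and rates, as well as constants. Changing the update cannot remove the error at coarse scales. On general trees, no safety factor growing more slowly than $n^{1/3}$ makes every nominal variance an upper bound.

The results are asymptotic. Our constant in theorem 1 is very small and our $\gamma_2$ is very close to 1, so there is no conflict with good performance at moderate sample sizes. We do not claim that the exponents are sharp. The proofs use non-negative prediction weights and do not cover least squares prediction. Theorem 3 does not cover a primary resolution $l$ that grows with $n$. None of the lower bounds applies to a method that uses only the true variances.

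Accurate variances need not be expensive. Transform $B$ simulated noise vectors and average the squared coefficients. Each average is distributed as $\omega_r^2\chi_B^2/B$, so $B=O(\epsilon^{-2}\log n)$ transforms give every variance to relative error $\epsilon$ with high probability. This is the random projection of Johnson and Lindenstrauss (1984), used in a similar way by Spielman and Srivastava (2011). We have not settled whether empirical Bayes lifting with update (2) attains the minimax rates once its variances are corrected.
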